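# A Short Proof of the Equivalence between Neural Network and Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Huang, Nguyen and Weng [6] relate a wide neural network (NN) trained on the soft margin loss to the support vector machine (SVM) built from its tangent kernel. Their proof rests on a bound for the Hessian of a deep network throughout a ball [14]. We give a self-contained proof that uses first derivatives only. Constancy of the kernel follows from one telescoping identity and one Gaussian tail bound. Closeness of the two predictors follows from monotonicity of subgradients. Fully connected, convolutional and residual networks are treated together, and the hinge loss receives a finite-width bound.

The original proof tacitly assumes that training stays in a ball around initialization, and we show that the statement is false without this assumption. We prove the theorem under it, and we remove it when the penalty is centered at initialization or the output layer starts at zero.

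## 1 Introduction

A wide NN trained by gradient flow is governed by its tangent kernel, which barely changes near initialization. For the squared loss, this identifies the trained network with kernel regression [11, 2, 12]. Chen et al. [6] extended the picture to the soft margin SVM. Their main result, Theorem 3.4, says that the tangent kernel becomes constant as the minimum width $m$ grows, so that the NN and the SVM share their dynamics and their solution. Their Theorem 3.5 adds finite-width bounds for other regularized kernel machines (KMs) with smooth losses.

The work in that proof is done by a theorem of Liu, Zhu and Belkin [14]. There, the Hessian is split into blocks, three families of order-three tensors are estimated, and the backpropagated vectors are bounded in $\ell_\infty$ at every point of a ball. The estimates are then adapted to convolutional and residual networks.

We avoid the Hessian by telescoping the difference of two Jacobians in a suitable order. The backward factors are then all evaluated at initialization, where they are independent of the Gaussian output layer. Our contributions are as follows.

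- We prove that the tangent kernel changes by $O(R\sqrt{\ln m/m})$ in a ball of radius $R$ (Lemma 3.1). The bound used in [6] is $O(R^{3L+1}\ln m/\sqrt m)$ at depth $L$. Beyond elementary inequalities, we use only the standard bound on the norm of a Gaussian matrix.
- We deduce the equivalence from one differential inequality (Lemma 3.2 and Theorem 3.3). It allows the jump in the hinge subgradient and needs no lower bound on the eigenvalues of the kernel.
- We determine the role of the ball. With a Gaussian output layer and a penalty on that layer alone, training leaves the ball and approaches a different SVM (Proposition 4.1). This explains the hypotheses of Theorem 3.3 and is not used to prove it.

## 2 Related Works and Background

### 2.1 Related Works

**Constancy of the tangent kernel.** The phenomenon was found in [11], and [12] expressed it as local Lipschitz continuity of the Jacobian. The Hessian method of [14] was sharpened in its dependence on depth in [3]. It was extended to acyclic graph architectures in [17], using matrix Gaussian series. A geometric account, with the widths sent to infinity one at a time, appears in [15].

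We take from [14] the idea of pairing an $\ell_\infty$ bound with an $\ell_1$ bound, and condition (A2) below is a first-order form of their $(2,2,1)$-norm bound. Layerwise perturbation and the independence of the output layer are also familiar tools [1, 2, 8]. Our contribution is to arrange them so that no backpropagated vector has to be tracked away from initialization.

**Regularized networks and kernel machines.** The argument of [6] was carried over to graph networks in [9], again through the Hessian bound. The penalty centered at initialization comes from [10]. For that penalty, linearization uniformly in time was proved for the squared loss in [5] and for twice continuously differentiable convex losses in [16]. Both use Hessian estimates, and neither covers the hinge loss. Our comparison step is the classical contraction argument for monotone operators [4]. Decay of the tangent kernel under weight decay was shown in [13] for homogeneous networks, and Proposition 4.1 is a last-layer analogue.

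### 2.2 Neural Networks and Tangent Kernel

As in [6], the network is

$$\alpha^{(0)}=x,\qquad \alpha^{(l)}=\phi_l(w^{(l)},\alpha^{(l-1)})\in\mathbb R^{m_l},\qquad f(w,x)=\frac{\langle v,\alpha^{(L)}\rangle}{\sqrt{m_L}}.$$

Here $u=(w^{(1)},\dots,w^{(L)})$ collects the hidden weights, $w=(u,v)$, and $w_0=(u_0,v_0)$ has independent standard Gaussian entries. The tangent kernel is $\hat\Theta(w;x,x')=\langle\nabla f(w,x),\nabla f(w,x')\rangle$, with gradients taken in $w$. Put

$$m=\min_{1\le l\le L}m_l\ge3,\qquad \varepsilon_m=\sqrt{\ln m/m}.$$

We fix a finite set $\mathcal X$ containing the training inputs $x_1,\dots,x_n$ and the test inputs. Unmarked norms are Euclidean for weights and activations, and operator norms for derivatives. The Euclidean ball is $B(w_0;R)$. Constants in $O(\cdot)$ may depend on the depth, layer types, data, loss and regularization coefficient, but not on the widths, the radius or time.

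Write $z_l=(w^{(l)},\alpha^{(l-1)})$ for the argument of layer $l\ge2$. Since $x$ is fixed, we take $z_1=w^{(1)}$. An index $0$ marks a value at initialization.

**Assumptions.** The layers are $C^1$. With probability $1-O(1/m)$ over $u_0$, the following hold for all $x\in\mathcal X$, all $l$ and all $\|u-u_0\|\le\sqrt m$:

$$\|\alpha^{(l)}\|=O(\sqrt{m_l}),\qquad \|D\phi_l(z_l)\|=O(1),\tag{A1}$$

$$\big\|\big(D\phi_l(z_l)-D\phi_l(z_l^0)\big)\zeta\big\|_1=O\big(\|z_l-z_l^0\|\,\|\zeta\|\big)\quad\text{for all }\zeta.\tag{A2}$$

These conditions hold for the architectures treated in [6, Appendix E]. To state this, view $\alpha^{(l)}$ as a matrix with $k_l$ channels and $Q$ pixels, so that $m_l=k_lQ$. A *standard layer* is

$$\phi_l(w,\alpha)=\sigma(H(w,\alpha))+S\alpha,\qquad H(w,\alpha)=\frac1{\sqrt{k_{l-1}}}\sum_{j=1}^q w_j\,\alpha P_j.$$

Here $w_j\in\mathbb R^{k_l\times k_{l-1}}$, while $q$, $Q$ and the $Q\times Q$ matrices $P_j$ are fixed. The skip map $S$ is zero, or the identity between layers of equal size. Taking $q=Q=1$ gives fully connected layers, shift matrices $P_j$ give convolutions, and $S=I$ gives residual layers.

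**Proposition 2.1.** *Suppose $\sigma$ and $\sigma'$ are Lipschitz and $m_l=O(m_{l-1})$ for $l\ge2$. Then any network of standard layers satisfies (A1) and (A2).*

The proof is in Appendix D. Both hypotheses are implicit in [6].

- Their Lipschitz assumption on the layers, with a constant independent of width, forces $m_l=O(m_{l-1})$. For a fully connected layer with nonconstant $\sigma$, compare $\alpha=0$ with $\alpha=\sqrt{m_{l-1}}\,e_1$.
- Smoothness of $\sigma$ is assumed in [14], whose theorem they apply. Some uniform smoothness is necessary. The layer $\phi(u)_j=\sin(mu_j)/m$ is $1$-Lipschitz and analytic, yet its kernel ranges from about $0$ to about $1$ within distance $\pi/\sqrt m$ of $w_0$.

### 2.3 Kernel Machines and Subgradient Flow

Let $\lambda>0$, and let the losses $\ell_i=\ell(\cdot,y_i)$ be convex and $\rho$-Lipschitz. The soft margin SVM has $\lambda=1$ and $\ell_i(z)=C\max(0,1-y_iz)$.

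Set $\Phi(x)=\nabla f(w_0,x)$. The KM $g_t(x)=\langle\beta_t,\Phi(x)\rangle$ has kernel $\hat\Theta(w_0)$ and objective $\frac\lambda2\|\beta\|^2+\sum_i\ell_i(\langle\beta,\Phi(x_i)\rangle)$. Its subgradient flow is

$$\dot\beta_t=-\lambda\beta_t-\sum_{i=1}^n b_i(t)\Phi(x_i),\qquad b_i(t)\in\partial\ell_i(g_t(x_i)).\tag{1}$$

We write $\beta_*$ for the unique minimizer and $g_*$ for its predictor. A flow is an absolutely continuous path satisfying its equation almost everywhere, with measurable subgradients. Our results apply to every flow, so the choice at the corner of the hinge is immaterial.

### 2.4 Soft Margin Neural Network

The network follows

$$\dot w_t=-\lambda p_t-\sum_{i=1}^n a_i(t)\nabla f(w_t,x_i),\qquad a_i(t)\in\partial\ell_i(f_t(x_i)),\tag{2}$$

with one of two penalties.

- **Last-layer penalty** $\frac\lambda2\|v\|^2$. Here $p_t=(0,v_t)$ and $f_t=f(w_t,\cdot)$.
- **Centered penalty** $\frac\lambda2\|w-w_0\|^2$. Here $p_t=w_t-w_0$ and $f_t=f(w_t,\cdot)-f(w_0,\cdot)$.

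In either case, $\beta_0=p_0$ gives $g_0=f_0$. Since $f$ is linear in $v$, the last-layer penalty yields

$$\dot f_t(x)=-\lambda f_t(x)-\sum_i a_i(t)\hat\Theta(w_t;x,x_i).\tag{3}$$

This is exactly the network dynamics studied in [6]. That paper uses both $v$ and $v/\sqrt{m_L}$ as the output weights. We have chosen the normalization in which (3) holds with a kernel of order one, as their proof requires. Remark 4.2 discusses the others.

## 3 Main Theoretical Results

We first show that the kernel is nearly constant in a ball (Section 3.1). We then show that a small error in the SVM dynamics causes a small error in the predictor (Section 3.2). Together these give the equivalence (Section 3.3) and a faster rate for smooth losses (Section 3.4). Conditions (A1) and (A2) are assumed throughout.

### 3.1 Constancy of the Tangent Kernel

**Lemma 3.1 (Constancy of the kernel).** *With probability $1-O(1/m)$, for all $R\le\sqrt m$, $w\in B(w_0;R)$ and $x,x'\in\mathcal X$,*

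$$\|\nabla f(w,x)\|\le\kappa=O(1),\qquad \|\nabla f(w,x)-\nabla f(w_0,x)\|=O(R\varepsilon_m),$$

*and hence $|\hat\Theta(w;x,x')-\hat\Theta(w_0;x,x')|=O(R\varepsilon_m)$. On the same event, these bounds hold with $w_0$ replaced by $(u_0,sv_0)$, for every $s\in[0,1]$.*

The proof is in Appendix A. Each layer contributes an error of $\ell_1$ norm $O(R)$. That error is paired with a conditionally Gaussian vector of $\ell_\infty$ norm $O(\varepsilon_m)$. The vector does not depend on $w$, so the bound is automatically uniform over the ball.

### 3.2 Stability of the SVM Dynamics

**Lemma 3.2 (Comparison).** *Suppose $f_0=g_0$ on $\mathcal X$ and, for $x\in\mathcal X$ and almost every $t\le T$,*

$$\dot f_t(x)=-\lambda f_t(x)-\sum_i a_i(t)\hat\Theta(w_0;x,x_i)+r_t(x),\tag{4}$$

*where $a_i(t)\in\partial\ell_i(f_t(x_i))$ and $|r_t(x)|\le\delta$. Then, for $t\le T$,*

$$|f_t(x)-g_t(x)|\le\frac{\delta+\|\Phi(x)\|\sqrt{2n\rho\delta}}{\lambda}.$$

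*Moreover, $\|\beta_t-\beta_*\|\le e^{-\lambda t}\|\beta_0-\beta_*\|$ for all $t\ge0$.*

The proof is in Appendix B. We drive a second KM with the subgradients of the network. Although $a_i-b_i$ need not be small, its sign pulls the two machines together.

### 3.3 Equivalence between NN and SVM

**Theorem 3.3 (Equivalence).** *Let the loss be the hinge loss or any other convex Lipschitz loss, and let $g_0=f_0$. For large $m$, with probability $1-O(1/m)$, the following holds for either penalty.*

*If $w_t\in B(w_0;R)$ for $t\le T$, where $R\le1/\varepsilon_m$, then for $x,x'\in\mathcal X$ and $t\le T$:*

*(a) $|\hat\Theta(w_t;x,x')-\hat\Theta(w_0;x,x')|=O(R\varepsilon_m)$;*

*(b) the NN obeys the SVM dynamics (4) with error $r_t(x)=O(R\varepsilon_m)$;*

*(c) $|f_t(x)-g_t(x)|=O(\sqrt{R\varepsilon_m})$.*

*The hypothesis on the path is automatic in two cases.*

*(d) For the centered penalty, it holds for all $T$ with one radius $R=O(1)$. Consequently,*

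$$\limsup_{t\to\infty}|f_t(x)-g_*(x)|\le\sup_{t\ge0}|f_t(x)-g_t(x)|=O\big((\ln m/m)^{1/4}\big).$$

*(e) For the last-layer penalty started from $v_0=0$ and $\beta_0=0$, it holds with $R=O(T)$ for each fixed $T$ and all large $m$. Consequently, $f_t(x)-g_*(x)\to0$ in probability as $m\to\infty$ and then $t\to\infty$.*

The proof is in Appendix C. For the last-layer penalty and fixed $R$, letting $m\to\infty$ in (a)–(c) gives Theorem 3.4 of [6] in the ball where its proof takes place. Parts (d) and (e) give all three of its conclusions with no assumption on the path: a constant kernel, the same dynamics and the same solution. In (d) all layers contribute to $\hat\Theta(w_0)$, whereas in (e) only the output layer does.

### 3.4 General Loss Functions

**Theorem 3.4 (Smooth losses).** *If each $\ell_i'$ is $\mu$-Lipschitz, the bound in Lemma 3.2 can be replaced by*

$$\frac\delta\lambda\Big(1+\frac12\|\Phi(x)\|\sqrt{n\mu/\lambda}\Big).$$

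*The errors in Theorem 3.3(c) and (d) become $O(R\varepsilon_m)$ and $O(\varepsilon_m)$. For the centered penalty, Lipschitz continuity of $\ell_i$ itself may be replaced by $\ell_i\ge0$.*

The proof, also in Appendix C, changes one inequality. The result covers logistic regression, kernel ridge regression and the squared hinge loss. Support vector regression falls under Theorem 3.3.

## 4 Discussion

In this section, we show that the unconditional statement of [6, Theorem 3.4] needs a correction. We also recover the bounds of [6, Theorem 3.5].

Split $\hat\Theta(w_0)=\Theta^{\rm out}+\Theta^{\rm hid}$ into the contributions of $v$ and $u$. Let $g^{\rm out}_t$ be the KM flow with features $\alpha_0^{(L)}(x)/\sqrt{m_L}$, started at $v_0$. Its kernel is $\Theta^{\rm out}$, and $g_0^{\rm out}=f_0$.

**Proposition 4.1.** *Use the last-layer penalty with Gaussian $v_0$ and $g_0=f_0$. Fix $T$ and $R$. For large $m$, with probability $1-O(1/m)$, the following hold on $\mathcal X$.*

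*(a) For $t\le T$,*

$$\hat\Theta(w_t)=\Theta^{\rm out}+e^{-2\lambda t}\Theta^{\rm hid}+O(t\varepsilon_m),\qquad |f_t-g_t^{\rm out}|^2=O(e^{-\lambda t}+t\varepsilon_m).$$

*(b) If the path stays in $B(w_0;R)$ up to any time $t$, then*

$$1-e^{-\lambda t}\le\frac{4R}{\sqrt m},\qquad |f_t-g_t|\le\frac{8\kappa^2n\rho R}{\lambda\sqrt m}.$$

*Part (b) also holds for nonconvex differentiable $\rho$-Lipschitz losses.*

The proof is in Appendix E. Part (b) implies both bounds of [6, Theorem 3.5], whose proof also keeps the whole path in the ball. It shows that this hypothesis lasts only for a short time, which is why we include cases (d) and (e) of Theorem 3.3.

**A counterexample.** Take one linear hidden layer and one sample $x_1=y_1=1$, so that $f=\langle u,v\rangle/\sqrt m$. Use the hinge loss with $\lambda=1$ and $C=1/4$. Both $\Theta^{\rm out}=\|u_0\|^2/m$ and $\Theta^{\rm hid}=\|v_0\|^2/m$ tend to $1$, and $f_0$ is asymptotically standard normal.

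An SVM with kernel value $k<4$ obeys $\dot g=-g+\frac k4\mathbf 1(g<1)$ and converges to $k/4$. Let $m\to\infty$ and then $t\to\infty$. By Proposition 4.1(a), the network output tends to $1/4$, while the SVM with kernel $\hat\Theta(w_0)$ tends to $1/2$.

**Remark 4.2.** The other normalizations do not restore the unconditional statement. In the same example, the event $f_0>e$ has positive limiting probability, and on it the hinge is inactive for $t\le1$. If $W=v/\sqrt m$ is both penalized and trained, the kernel $\|u\|^2+\|W\|^2$ has order $m$. It has no finite limit, and it drops by $(1-e^{-2t})\|W_0\|^2\to1-e^{-2t}$. If $W$ is penalized but $v$ is trained, then $\dot f_t=-f_t/m$, whereas $\dot g_t=-g_t$.

## 5 Conclusion and Future Works

The equivalence between NN and SVM follows from a telescoping identity, a Gaussian tail bound and monotonicity. It holds while training stays near initialization, and the centered penalty guarantees this for all time. As in [6, Theorem 3.4], we have treated continuous time and smooth activations, and we have not optimized the dependence on depth. A natural next question is whether the hinge loss admits the rate $\varepsilon_m$ obtained here for smooth losses.

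# Appendices

## A Proof of Lemma 3.1

Fix $x\in\mathcal X$, and condition on $u_0$ satisfying (A1) and (A2). Write $A_l=D_u\alpha^{(l)}$. By (A1) and the chain rule, $A_l$ and $D_uz_l$ have norm $O(1)$ in the ball. Hence $\alpha^{(l)}$ and $z_l$ stay within $O(R)$ of their initial values.

**Telescoping.** Let $J_l=D_\alpha\phi_l(z_l^0)$ and $M_l=J_L\cdots J_{l+1}$, with $M_L=I$. Subtracting the identity $A_l=D\phi_l(z_l)D_uz_l$ at $u_0$ from the same identity at $u$ gives

$$A_l-A_l^0=J_l(A_{l-1}-A_{l-1}^0)+E_l,\qquad E_l=\big(D\phi_l(z_l)-D\phi_l(z_l^0)\big)D_uz_l,$$

where the first term is absent for $l=1$. Thus $A_L-A_L^0=\sum_lM_lE_l$. For every unit vector $\xi$, (A2) gives $\|E_l\xi\|_1=O(R)$, so

$$|\langle v_0,(A_L-A_L^0)\xi\rangle|\le\sum_l\|M_l^\top v_0\|_\infty\|E_l\xi\|_1=O(R)\max_l\|M_l^\top v_0\|_\infty.\tag{5}$$

**Gaussian bound.** The matrix $M_l$ depends only on $u_0$, has $m_L$ rows, and has norm at most a constant $c$. The coordinates of $M_l^\top v_0$ are therefore centered Gaussians with variances $c^2s_j$, where $s_j\le1$ and $\sum_js_j\le m_L$. Using $e^{-h/s}\le se^{-h}$ for $h\ge1$ and $0<s\le1$, we get

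$$\Pr\Big(\|M_l^\top v_0\|_\infty>2c\sqrt{\ln m_L}\Big)\le\sum_{j:\,s_j>0}2e^{-2\ln m_L/s_j}\le\frac2{m_L}.$$

Chebyshev's inequality also gives $\frac12\sqrt{m_L}\le\|v_0\|\le2\sqrt{m_L}$ with probability $1-O(1/m)$. Intersect these good events over $l$ and $x$. None of them involves $w$.

**Conclusion.** We have $\sqrt{m_L}\,\nabla f(w,x)=(A_L^\top v,\alpha^{(L)})$, which has norm $O(\sqrt{m_L})$. Its change from initialization is

$$\Big((A_L-A_L^0)^\top v_0+A_L^\top(v-v_0),\ \ \alpha^{(L)}-\alpha_0^{(L)}\Big).$$

By (5), this has norm $O(R\sqrt{\ln m_L})$. Divide by $\sqrt{m_L}$ and use $\ln m_L/m_L\le\ln m/m$. The kernel bound follows by Cauchy–Schwarz. Replacing $v_0$ by $sv_0$ preserves every upper bound used. ∎

## B Proof of Lemma 3.2

Define $\gamma_t$ by $\dot\gamma_t=-\lambda\gamma_t-\sum_ia_i(t)\Phi(x_i)$ and $\gamma_0=\beta_0$. Put $\eta_t(x)=f_t(x)-\langle\gamma_t,\Phi(x)\rangle$. By (4),

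$$\dot\eta_t=-\lambda\eta_t+r_t,\qquad\eta_0=0,\tag{6}$$

so $|\eta_t|\le\delta/\lambda$. By (1), the quantity $V_t=\|\gamma_t-\beta_t\|^2$ satisfies

$$\tfrac12\dot V_t+\lambda V_t=\sum_i(a_i-b_i)\Big[\eta_t(x_i)-\big(f_t(x_i)-g_t(x_i)\big)\Big]\le2\rho\sum_i|\eta_t(x_i)|.\tag{7}$$

The inequality holds because convexity gives $(a_i-b_i)(f_t(x_i)-g_t(x_i))\ge0$. Since $V_0=0$, we obtain $V_t\le2n\rho\delta/\lambda^2$. The first claim now follows from

$$|f_t(x)-g_t(x)|\le|\eta_t(x)|+\|\Phi(x)\|\sqrt{V_t}.$$

The constant path $\beta_*$ also solves (1). The same monotonicity gives $\frac{d}{dt}\|\beta_t-\beta_*\|^2\le-2\lambda\|\beta_t-\beta_*\|^2$, which proves the second claim. ∎

## C Proofs of Theorems 3.3 and 3.4

**Theorem 3.3.** Work on the event of Lemma 3.1, which gives (a). By (2) and the chain rule, (4) holds with

$$r_t(x)=\lambda\big[f_t(x)-\langle\nabla f(w_t,x),p_t\rangle\big]-\sum_ia_i\big[\hat\Theta(w_t;x,x_i)-\hat\Theta(w_0;x,x_i)\big].$$

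The sum is $O(R\varepsilon_m)$ by (a). For the last-layer penalty, the first bracket vanishes.

For the centered penalty, the loss term in (2) has norm at most $n\rho\kappa$ until the path leaves $B(w_0;\sqrt m)$. Integrating (2) up to that time gives

$$\|w_t-w_0\|\le n\rho\kappa\int_0^te^{-\lambda(t-s)}\,ds\le n\rho\kappa/\lambda.$$

So for large $m$ the path never leaves, and $\|p_t\|=O(1)$. By the mean value theorem, the first bracket equals $\langle\nabla f(w',x)-\nabla f(w_t,x),p_t\rangle$ for some $w'$ between $w_0$ and $w_t$. This is $O(R\varepsilon_m)$.

We have proved (b) for both penalties. Lemma 3.2 then gives (c) and (d).

In case (e), $p_t$ is an orthogonal projection of $w_t-w_0$, so the penalty cannot increase $\|w_t-w_0\|$. The same exit argument gives $\|w_t-w_0\|\le n\rho\kappa t$ for $t\le T$. Stationarity in (1) gives $\|\beta_*\|\le n\rho\kappa/\lambda$. By (c) and Lemma 3.2, $|f_t-g_*|=O(\sqrt{t\varepsilon_m}+e^{-\lambda t})$. ∎

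**Theorem 3.4.** Since $\ell_i'$ is nondecreasing and $\mu$-Lipschitz,

$$(a_i-b_i)(f_t(x_i)-g_t(x_i))\ge(a_i-b_i)^2/\mu.$$

Each summand in the middle of (7) is thus at most $\mu\,\eta_t(x_i)^2/4$. Hence $V_t\le n\mu\delta^2/(4\lambda^3)$, which gives the stated bounds. This step does not use $\rho$.

For the centered penalty and $\ell_i\ge0$, the objective decreases along the flow. Therefore $\|w_t-w_0\|^2\le\frac2\lambda\sum_i\ell_i(0)$. It follows that $f_t(x_i)$ and $a_i(t)$ are $O(1)$, which is all that the estimate of $r_t$ requires. ∎

## D Proof of Proposition 2.1

A $k\times k'$ standard Gaussian matrix has operator norm at most $\sqrt k+\sqrt{k'}+s$, except with probability $e^{-s^2/2}$ [7, Theorem II.13]. Apply this with $s=\sqrt{k_l}$ to each initial matrix $w_j^0$ of layer $l$. Conditionally on the earlier layers, apply it also to the Gaussian vector $w_j^0y/\|y\|$, for each nonzero column $y$ of $\alpha_0^{(l-1)}$. With probability $1-O(1/m)$,

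$$\|w_j^0\|_{\rm op}=O(\sqrt{m_{l-1}})\quad(l\ge2),\qquad \|H(z_l^0)\|=O\big(\sqrt{m_l/m_{l-1}}\,\|\alpha_0^{(l-1)}\|\big)\quad(l\ge1).$$

The first bound persists for $\|u-u_0\|\le\sqrt m$. Since $\sigma$ grows at most linearly, the second gives $\|\alpha_0^{(l)}\|=O(\sqrt{m_l})$ by induction.

We will use

$$\|H(w,\alpha)\|=O\Big(\frac{\max_j\|w_j\|_{\rm op}\,\|\alpha\|}{\sqrt{m_{l-1}}}\Big),\qquad DH(w,\alpha)(w',\alpha')=H(w',\alpha)+H(w,\alpha'),\tag{8}$$

where the last term is absent for $l=1$.

**(A1).** Suppose (A1) holds for the layers before $l$. By (8), $\|DH(z_l)\|=O(1)$, and so $\|D\phi_l(z_l)\|=O(1)$. The chain rule then shows that $\alpha^{(l)}$ is $O(1)$-Lipschitz in $u$ on the ball. Hence $\|\alpha^{(l)}\|\le\|\alpha_0^{(l)}\|+O(\sqrt m)=O(\sqrt{m_l})$.

**(A2).** Drop the index on $z_l$, and let $\odot$ denote the entrywise product. The skip term cancels, so $(D\phi_l(z)-D\phi_l(z^0))\zeta$ equals

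$$\big[\sigma'(H(z))-\sigma'(H(z^0))\big]\odot DH(z)\zeta\;+\;\sigma'(H(z^0))\odot\big(DH(z)-DH(z^0)\big)\zeta.$$

Bilinearity gives $H(z)-H(z^0)=\frac12(DH(z)+DH(z^0))(z-z^0)$, which has norm $O(\|z-z^0\|)$. By Cauchy–Schwarz, the first term has $\ell_1$ norm $O(\|z-z^0\|\|\zeta\|)$.

The second term vanishes for $l=1$. For $l\ge2$, (8) bounds its Euclidean norm by $O(\|z-z^0\|\|\zeta\|/\sqrt{m_{l-1}})$. It has $m_l=O(m_{l-1})$ entries, so its $\ell_1$ norm is also $O(\|z-z^0\|\|\zeta\|)$. ∎

## E Proof of Proposition 4.1

Work on the event constructed in Appendix A.

**(a)** Put $\bar w_t=(u_0,e^{-\lambda t}v_0)$, and let $\Pi$ be the projection onto the output weights. By (2),

$$\frac d{dt}(w_t-\bar w_t)=-\lambda\Pi(w_t-\bar w_t)-\sum_ia_i\nabla f(w_t,x_i).$$

Lemma 3.1 applies around every $\bar w_t$. The exit argument of Appendix C therefore gives $\|w_t-\bar w_t\|\le n\rho\kappa t$ for $t\le T$. Since $\hat\Theta(\bar w_t)=\Theta^{\rm out}+e^{-2\lambda t}\Theta^{\rm hid}$, the kernel formula follows from that lemma.

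By (3), equation (4) now holds with kernel $\Theta^{\rm out}$ and error $r_t=O(e^{-2\lambda t}+t\varepsilon_m)$. Repeat Appendix B with the features of $g^{\rm out}$. Integrating (6) gives $|\eta_t|=O(e^{-\lambda t}+t\varepsilon_m)$, and integrating (7) gives the same bound for $V_t$. As $t\varepsilon_m\le1$ for large $m$, the output bound follows.

**(b)** Let $\theta=1-e^{-\lambda t}$. Integrating the output component of (2) gives $\|v_t-e^{-\lambda t}v_0\|\le n\rho\kappa\theta/\lambda$. Thus

$$\theta\big(\|v_0\|-n\rho\kappa/\lambda\big)\le\|v_t-v_0\|\le R.$$

Since $\|v_0\|\ge\sqrt m/2$, we get $\theta\le4R/\sqrt m$ for large $m$. Finally, (1) and (3) give

$$\Big|\frac d{dt}(f_t-g_t)+\lambda(f_t-g_t)\Big|\le2n\rho\kappa^2,$$

so $|f_t-g_t|\le2n\rho\kappa^2\theta/\lambda$. Convexity was not used. ∎
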